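# (In)Tractable Likelihoods for Games on Sparse Endogenous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When players choose both behaviors and friendships, the likelihood of the data involves a sum with exponentially many terms. This paper determines when it can be computed in the model of Badev (2021), for sparse networks (link odds $O(1/n)$) with bounded but otherwise arbitrary heterogeneity. Let $q$ bound the payoff from a triangle, and let $\psi>0$ measure the convexity of friendship costs. If $q\le3\psi$, the likelihood can be approximated and the model simulated in randomized polynomial time, for peer effects of any fixed strength and sign. If $q>3\psi$, neither is possible in the worst case unless NP = RP.

The analysis also gives the speed of the $k$-player consensual dynamic. Put $\alpha=(k-1)/(n-1)$. With weak peer effects, the spectral gap has order $\alpha/n$ whenever $q$ stays a fixed margin below $\psi(4-\alpha)/(2-\alpha)$. This threshold is sharp.

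## 1 Introduction

A researcher who observes friendships and smoking in a school would like to recover the payoffs behind them, and then to predict how a policy would change both. Badev (2021) supplies a model for this purpose. Its likelihood is normalized by a sum over $2^{n(n+1)/2}$ states, so estimates and counterfactuals rest on simulation. In related models, simulation that revises one link at a time can take exponentially long (Bhamidi, Bresler and Sly, 2011).

Badev's remedy is to let a player revise her behavior together with $k-1$ links, and to vary $k$. He studies the speed of this *$k$-player consensual dynamic* ($k$CD) when all payoffs are zero, and leaves the general case open.

This paper asks whether any efficient algorithm can compute the likelihood, and how far the $k$CD goes toward that end. On sparse networks both answers turn on two parameters: the reward $q$ for sharing friends and the convexity $\psi$ of the cost of having them.

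### 1.1 Conclusions from the analysis

The main result is a dichotomy (Theorem 3). For bounded payoffs and link odds $O(1/n)$, the model is tractable if $q\le3\psi$. For $q>3\psi$ it is intractable unless NP = RP. The positive half permits a different payoff for every player, pair and triple. It needs neither weak interactions nor a unique equilibrium, and it covers games in which every $k$CD is exponentially slow.

Second, the range of $q$ that a $k$CD can handle grows from $2\psi$ for small $k$ to $3\psi$ for $k=n$ (Theorems 1 and 2). Within this range the network creates no bottleneck of its own, and the speed is governed by $k$ and the marginal distribution of behaviors. With weak peer effects, the $n$CD is therefore fast all the way to the computational boundary.

Third, varying $k$ can yield an exponential gain. For $2\psi<q<3\psi$ there are games where the $2$CD has an exponentially small spectral gap, while a random $k$ gives a gap of order $1/n$.

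### 1.2 Related literature

Two recent papers are closest. In a related model of teams, Badev (2026, Theorem 5) shows for general potentials that the spectral gap weakly increases with the size of meetings. That comparison does not give the size of the gap. Liu, Liu and Lu (2026) study the homogeneous model without behaviors. They show that it is sparse for $q\le3\psi$ and complete with high probability otherwise, and they derive its limit laws. The role of $3\psi$ as a degeneracy boundary is thus known. To my knowledge, its role as a computational boundary and the thresholds for the $k$CD are new.

For mixing in dense models, see Bhamidi et al. (2011), Mele (2017), and Bresler, Nagaraj and Nichani (2022). Bannister, Devanny and Eppstein (2014) prove hardness for other exponential random graph models. Without triangles and behaviors, the present model is a log-concave Holant problem, for which see Chen and Gu (2023), Chen et al. (2025), and Chen, Chen and Zhang (2026).

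Several tools are borrowed. Lemma 1 is the discrete Bochner method of Boudou et al. (2006) and Kondratiev, Kuna and Ohlerich (2013), which Göbel et al. (2026) used to reprove the mixing criterion of Chen et al. (2025). Combining a local Poincaré inequality with a drift estimate follows Bakry et al. (2008), and the variance decomposition in Theorem 1 is in the style of Lu and Yau (1993). The algorithm for strong peer effects adapts the approach of Koehler, Lee and Risteski (2022) to nearly low-rank Ising models, using a partition in the style of Frieze and Kannan (1999). Here the low-rank structure must first be established, because it appears only after the network is summed out.

## 2 A game on a sparse endogenous network

### 2.1 Players and preferences

Each player in $I=\{1,\dots,n\}$ has a behavior $a_i\in\{0,1\}$. A network $g$ is a set of undirected links, with indicators $g_{ij}$ and degrees $d_i$. Incentives in Badev's game are represented by the potential

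$$\mathcal P(a,g)=V(a)+\sum_{ij\in g}\big[w_{ij}+\phi_Sa_ia_j+\phi_N(1-a_i)(1-a_j)\big]+U(g),$$

where

$$V(a)=\sum_iv_ia_i+\frac{\phi}{n}\sum_{i<j}a_ia_j,\qquad U(g)=\sum_{i<j<l}q_{ijl}\,g_{ij}g_{jl}g_{il}-\psi\sum_i\binom{d_i}{2}.$$

All coefficients are symmetric in their indices. The aggregate externality is written per capita, and the linear part of the friendship cost is absorbed in $w_{ij}$. With preference shocks of unit scale, the likelihood is

$$\pi(a,g)=e^{\mathcal P(a,g)}/Z,\qquad Z=\sum_{a,g}e^{\mathcal P(a,g)}.$$

Call $\Lambda_{ij}=e^{w_{ij}}$ the *link odds*, and set $\Lambda_{ii}=0$. Fix rational constants $\psi>0$, $q\ge0$, $L\ge\max\{1,q\}$ and $\delta\in(0,1]$.

**Assumption 1.** *The payoffs satisfy $|v_i|,|\phi|,|\phi_S|,|\phi_N|\le L$ and $-L\le q_{ijl}\le q$. The link odds satisfy $\sum_j\Lambda_{ij}\le L$ and $\Lambda_{ij}\le Ln^{-\delta}$.*

Badev reports the link intercept as a baseline number of friends. Holding that number fixed as $n$ grows gives $\delta=1$. A smaller $\delta$ lets friendships concentrate in communities of size $n^\delta$.

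Throughout, $c$ and $C$ denote positive constants depending only on $(\psi,q,L,\delta)$ and on the margin $\eta$ where it appears. Peer effects are *weak* if $|\phi|+|\phi_S|+|\phi_N|\le c_0$, where $c_0=c_0(\psi,q,L,\delta)>0$ is chosen in the proof of Theorem 1. All proofs are in Appendix A.

### 2.2 An example

Suppose that the network is complete and $q_{ijl}=q$. A player who drops a fraction $\alpha$ of her links changes her payoff by

$$\alpha n^2\big[\psi-(q-\psi)(1-\alpha/2)\big]+O(n\log n).$$

The leading term is positive exactly when $q$ is less than

$$\bar q(\alpha)=\psi\,\frac{4-\alpha}{2-\alpha}\in[2\psi,3\psi].$$

For $2\psi<q<3\psi$, each friendship is worth keeping although leaving the group is profitable. The next proposition extends this calculation, as an inequality, to every player in every network.

**Proposition 1.** [Dropping links] *Let $\alpha,\eta\in[0,1]$, and suppose $q_{ijl}\le(1-\eta)\bar q(\alpha)$ for all triples. If $X$ consists of $m\ge1$ of the $d$ links of a player in $g$, then*

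$$U(g)-U(g\setminus X)\le\psi m\Big\{\big[\alpha(d-1)-(m-1)\big]_+-\frac{\eta(d-1)}2\Big\}.$$

## 3 Consensual dynamic

### 3.1 The $k$CD with random utility

In each period a player $i$ and a set $B$ of $k-1$ of her possible links are drawn uniformly. She makes a logit choice of $a_i$ and the links in $B$. Equivalently, these coordinates are redrawn from $\pi$ given all the others. Let $\lambda_k$ be the second eigenvalue of this chain, and let $\alpha=(k-1)/(n-1)$.

Write $a^i$ for $a$ with coordinate $i$ reversed. The difficulty of moving between behavior profiles, once the network is summed out, is measured by

$$\gamma=\inf_F\frac{\sum_iE_\pi\big(F(a^i)-F(a)\big)^2}{\operatorname{Var}_\pi F(a)}.$$

### 3.2 Speed of convergence

**Theorem 1.** [Fast convergence] *Let Assumption 1 hold. Suppose either that $q\le(1-\eta)\bar q(\alpha)$ for a fixed $\eta\in(0,1)$, or that $k=n$ and $q\le3\psi$. Then, for large $n$,*

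$$c\,\frac{\alpha\gamma}{n}\le1-\lambda_k\le\frac{\min\{2\alpha,\gamma\}}{n}.$$

*If peer effects are weak, then $\gamma\ge c$, so $1-\lambda_k$ has order $\alpha/n$.*

Neither the link payoffs nor the costs need to be small. The restriction on $q$ cannot be relaxed.

**Theorem 2.** [Slow convergence] *Let $v_i=\phi=\phi_S=\phi_N=0$, $\Lambda_{ij}=1/n$ and $q_{ijl}=q$. For large $n$:*

1. *If $\bar q(\alpha)+\eta\le q\le3\psi$ for a fixed $\eta>0$, then $1-\lambda_k\le e^{-cn}$.*
2. *If $q>3\psi$, then $1-\lambda_k\le e^{-c(\log n)^2}$ for every $k$.*

### 3.3 Discussion

Badev's implementation sets $k=2$ with probability $3/4$ and otherwise draws $k$ uniformly from $\{2,\dots,n-1\}$.

**Corollary 1.** [Random $k$] *Let Assumption 1 hold with $q<3\psi$. If $k$ is drawn in this way each period, then for large $n$ the spectral gap lies between $c\gamma/n$ and $\gamma/n$.*

The corollary concerns logit revisions. It does not cover the uniform Metropolis proposals that replace them in Badev's algorithm.

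Strong peer effects can defeat every $k$CD. If $\phi_S=\phi_N=0$ and $v_i=-\phi(n-1)/(2n)$, behaviors follow the Curie–Weiss model. For fixed $\phi>4$, $\gamma$ is then exponentially small (see Levin, Luczak and Peres, 2010). The next section shows that a different algorithm overcomes this obstacle.

## 4 Computing the likelihood

A game is specified by rational numbers $v_i,\Lambda_{ij},q_{ijl},\phi,\phi_S,\phi_N$.

**Definition 1.** *A class of games is tractable if a randomized algorithm, given a game and $\varepsilon\in(0,1)$, does the following in time polynomial in the input length and $1/\varepsilon$:*

1. *It estimates $\log Z$ within $\varepsilon$, with probability at least $3/4$.*
2. *It draws a state whose law is within $\varepsilon$ of $\pi$ in total variation.*

The first task gives the log-likelihood of any observation within $\varepsilon$. The second gives counterfactual outcomes.

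**Theorem 3.** [Dichotomy] *Consider the games satisfying Assumption 1.*

1. *Let $q\le3\psi$. If $\delta=1$, this class is tractable. For every $\delta$, the subclass with weak peer effects is tractable.*
2. *Let $q>3\psi$. Unless NP = RP, no randomized polynomial-time algorithm estimates $\log Z$ within $n^{5/2}$ with probability $3/4$, and none samples within total variation $1/4$ of $\pi$. This holds even when $v_i=\phi=\phi_S=\phi_N=0$, $\Lambda_{ij}=1/n$ and $q_{ijl}\in\{0,q\}$.*

The algorithm for $\delta=1$ has two levels. The inner level fixes behaviors and sums out the network with the $n$CD. The outer level sorts players into a bounded number of classes. It turns out that all strong interaction between behaviors passes through the numbers of smokers in these classes. The algorithm enumerates target values for these numbers and penalizes departures from the targets. Each penalized distribution mixes rapidly, and a rejection step recovers $\pi$.

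## 5 Concluding remarks

For link odds $O(1/n)$ and bounded payoffs, one linear restriction separates the tractable games from a class that is hard in the worst case. The restriction $q\le3\psi$ can be imposed in a prior without constraining the peer effects that a study sets out to measure.

Two limitations remain. With strong peer effects, the degree of the polynomial in Theorem 3 depends on the constants in Assumption 1 and can be very large. Also, Theorem 3 does not cover strong peer effects combined with $\delta<1$.

## Appendix A: Proofs

Take $n$ large. Games of bounded size can be solved by enumeration. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\operatorname{Var}_B$ denotes variance conditional on all coordinates outside $B$.

### A.1 Proof of Proposition 1

Write $\bar q=\bar q(\alpha)$, and let $i$ be the player. Dropping $X$ lowers $\binom{d_i}2$ by

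$$W=m(d-m)+\binom m2\ge m(d-1)/2.$$

Let $t_1\le m(d-m)$ and $t_2\le\binom m2$ count the triangles containing exactly one and exactly two links of $X$. A link $ij$ lies in at most $d_j-1$ triangles, so $\sum_{ij\in X}(d_j-1)\ge t_1+2t_2$. Therefore

$$U(g)-U(g\setminus X)\le(1-\eta)\big[(\bar q-\psi)t_1+(\bar q-2\psi)t_2-\psi W\big]-\eta\psi W.$$

Since $\bar q\ge2\psi$, the bracket is at most

$$(\bar q-2\psi)m(d-m)+(\bar q-3\psi)\binom m2=\frac{\psi m}{2-\alpha}\big[\alpha(d-1)-(m-1)\big].\tag{1}$$

The claim follows. ∎

### A.2 The network given behaviors

Suppose $q\le3\psi$ and fix $a$. Put

$$M(s,t)=e^{\phi_Sst+\phi_N(1-s)(1-t)},\qquad K_{ij}=\Lambda_{ij}M(a_i,a_j),\qquad K^X=\prod_{e\in X}K_e.$$

The conditional law of the network is $\nu(g)=\nu_a(g)=K^ge^{U(g)}/Z(a)$. With $L'=Le^L$, we have $\sum_jK_{ij}\le L'$ and $K_{ij}\le L'n^{-\delta}$. This subsection also allows $K_e=0$, in which case $e$ is never present.

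For $T\subset I$, let $g^{-T}$ be $g$ without the links touching $T$. Proposition 1 with $\alpha=1$, $\eta=0$ and $m=d$ shows that isolating a player never lowers $U$. Hence

$$\nu(g)\le K^{g\setminus g^{-T}}\,\nu(g^{-T}).\tag{2}$$

Summing over the possible sets of links touching $T$ gives, for each constant $A\ge1$,

$$\nu(T\text{ is isolated}\mid g^{-T})\ge e^{-L'|T|},\qquad E[A^{d_i}\mid g^{-i}]\le C_A,\qquad E[g_{ij}A^{d_i+d_j}]\le C_AK_{ij}.\tag{3}$$

The first lemma applies to any distribution $\mu$ whose support is a family of subsets of a finite set, closed under taking subsets. For distinct $e,e'\notin x$, let

$$b_e(x)=\frac{\mu(x+e)}{\mu(x)},\qquad b_{ee'}(x)=\frac{\mu(x+e+e')}{\mu(x)},$$

and set these to zero in all other cases. Define $\nabla_eu(x)=u(x+e)-u(x)$ and

$$\mathcal L_eu(x)=1_{e\in x}\big(u(x)-u(x-e)\big)-b_e(x)\nabla_eu(x).$$

Put $\mathcal L_B=\sum_{e\in B}\mathcal L_e$, and let $\mathcal L$ be the sum over all $e$. Then

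$$E[f\mathcal L_eu]=E[b_e\nabla_ef\,\nabla_eu].\tag{4}$$

Thus $\mathcal L$ is self-adjoint and nonnegative, and its kernel consists of the constants. The *dependency matrix* $N(x)$ is indexed by the $e$ with $b_e(x)>0$. It has zero diagonal and off-diagonal entries $b_{ee'}/(b_eb_{e'})-1$.

**Lemma 1.** *Let $z_B$ have coordinates $1_{e\in B}\,b_e\nabla_eu$, and put*

$$\mathcal H(B)=\sum_{e\in B}E\big[b_e(\nabla_eu)^2\big]+\sum_{e,e'\in B}E\big[b_{ee'}(\nabla_e\nabla_{e'}u)^2\big].$$

*Then $E(\mathcal L_Bu)^2=\mathcal H(B)+E[z_B^\top(\mathrm{Id}-N)z_B]$. In particular, if $N(x)\preceq\mathrm{Id}$ for all $x$, then $\operatorname{Var}u\le\sum_eE[b_e(\nabla_eu)^2]$.*

*Proof.* Expand the square. For $e\ne e'$, group the states as $x$, $x+e$, $x+e'$, $x+e+e'$. Let $p,p',h$ be the values of $\nabla_eu,\nabla_{e'}u,\nabla_e\nabla_{e'}u$ at $x$. The group contributes to $E[\mathcal L_eu\,\mathcal L_{e'}u]$ the amount $\mu(x)$ times

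$$b_eb_{e'}pp'+b_{ee'}\big[(p+h)(p'+h)-p(p'+h)-p'(p+h)\big]=(b_eb_{e'}-b_{ee'})pp'+b_{ee'}h^2.$$

For $e=e'$, the pair $x,x+e$ contributes $\mu(x)(b_e^2+b_e)p^2$. This proves the identity. If $N\preceq\mathrm{Id}$, it gives $E(\mathcal Lu)^2\ge E[u\mathcal Lu]$, so every nonzero eigenvalue of $\mathcal L$ is at least one. ∎

For a player $i$, let $\operatorname{Av}_B$ average over the sets of $k-1$ of her possible links. Put $\mathcal D_i(f)=\alpha^{-1}\operatorname{Av}_BE_\nu\operatorname{Var}_Bf$.

**Lemma 2.** *Under the hypotheses of Theorem 1, $\operatorname{Var}_\nu f\le C\sum_i\mathcal D_i(f)$ for all $a$ and $f$.*

*Proof.* Let $D=\lfloor\delta\log n/(2L)\rfloor$. Let $\mathcal G$ be the set of networks with all degrees at most $D$, and let $\mu=\nu(\cdot\mid\mathcal G)$. Subtract a constant so that $E_\mu f=0$.

*Step 1: small degrees.* Apply Lemma 1 to $\mu$. A new link closes at most $D$ triangles, so $b_e\le L'n^{-\delta/2}$. Moreover $b_{ij}\le K_{ij}$, except for the at most $D^2$ players $j$ who share a friend with $i$. Hence $\sum_jb_{ij}\le C$.

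The ratio $b_{ee'}/(b_eb_{e'})$ equals one for disjoint links. For $e=ij$ and $e'=il$ it equals $e^{-\psi+q_{ijl}g_{jl}}1_{d_i\le D-2}$. Setting $\theta_i=1-e^{-\psi}1_{d_i\le D-2}\in[0,1]$, we can write

$$(\mathrm{Id}-N)_{ee'}=\sum_{i\in e\cap e'}\theta_i+R_{ee'}.$$

The symmetric matrix $R$ has bounded entries, with at most $2D+1$ nonzero entries per row. Consequently

$$|z_B^\top Rz_B|\le CDn^{-\delta/2}\sum_{e\in B}b_e(\nabla_eu)^2.$$

The rest of the quadratic form is $\sum_i\theta_i\big(\sum_{e\in B,\,e\ni i}b_e\nabla_eu\big)^2$. It is nonnegative, and by Cauchy–Schwarz it is at most $C\sum_{e\in B}b_e(\nabla_eu)^2$. For every set $B$ of links, therefore,

$$\tfrac12\mathcal H(B)\le E_\mu(\mathcal L_Bu)^2\le C\mathcal H(B).$$

A given term of $\mathcal H$ occurs in the blocks of at most two players, each with probability at most $\alpha$. Use the upper bound for each block and the lower bound for the set of all links to obtain

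$$\alpha^{-1}\sum_i\operatorname{Av}_BE_\mu(\mathcal L_Bu)^2\le CE_\mu(\mathcal Lu)^2.\tag{5}$$

Now choose $u$ with $\mathcal Lu=f$. Since $2\mathcal L=\alpha^{-1}\sum_i\operatorname{Av}_B\mathcal L_B$, equation (4) gives

$$2E_\mu f^2=\alpha^{-1}\sum_i\operatorname{Av}_BE_\mu\big[\big(f-E_\mu[f\mid g\setminus B]\big)\mathcal L_Bu\big].$$

By Cauchy–Schwarz and (5),

$$E_\mu f^2\le C\alpha^{-1}\sum_i\operatorname{Av}_BE_\mu\big(f-E_\mu[f\mid g\setminus B]\big)^2.$$

Replacing the conditional mean under $\mu$ by the one under $\nu$ can only increase the right side. Multiplying by $\nu(\mathcal G)$ yields

$$E_\nu[f^21_{\mathcal G}]\le C\sum_i\mathcal D_i(f).\tag{6}$$

*Step 2: large degrees.* Fix $i$, and take $\eta=0$ in the case $k=n$. Call $(g,B)$ *good* if $m=|g\cap B|\ge1$ and $m-1\ge(\alpha-\eta/4)(d_i-1)$.

If $d_i\ge1$, a random $B$ is good with probability at least $c\alpha$. This is clear if $k=n$ or $d_i=1$. Otherwise, condition on $B$ containing one specified link of $i$ in $g$, an event of probability $\alpha$. The variable $(m-1)/(d_i-1)$ then lies in $[0,1]$ and has mean $(k-2)/(n-2)\ge\alpha-\eta/8$. So it is at least $\alpha-\eta/4$ with probability at least $\eta/8$.

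For a good pair, put $g^0=g\setminus B$. Proposition 1 gives

$$\nu(g)\le\nu(g^0)\,K^{g\cap B}\,e^{-\kappa d_i(g^0)}\tag{7}$$

with $\kappa=\eta\psi/4$. When $k=n$ we have $d_i(g^0)=0$ and take $\kappa=1$ instead.

For fixed $B$ and $g^0$, the good $g$ have total mass at most $e^{L'}\nu(g^0)$. Comparing both $f(g)$ and $f(g^0)$ with the conditional mean shows that

$$E_\nu\big[1_{\rm good}\,(f(g)-f(g^0))^2\big]\le CE_\nu\operatorname{Var}_Bf.\tag{8}$$

Let $A=e^{4L/\delta}$ and $\omega(d)=\min\{1,A^{d-D}\}$. Then $\omega(d+m)\le A^m\omega(d)$ and $\omega(0)\le An^{-2}$. Also, summing over nonempty sets $X$ of links of $i$,

$$\alpha^{-1}\sum_X\Pr(X\subseteq B)A^{|X|}K^X\le e^{AL'}.$$

Multiply $f(g)^2\le2(f(g)-f(g^0))^2+2f(g^0)^2$ by $\alpha^{-1}\omega(d_i(g))1_{\rm good}$, and average over $B$ and $g$. Use (8) for the first term on the right. For the second, use (7) and sum over $g^0$ and $X=g\cap B$. This gives

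$$E_\nu[1_{d_i\ge1}\omega(d_i)f^2]\le C\mathcal D_i(f)+C_1E_\nu[\omega(d_i)e^{-\kappa d_i}f^2].$$

Choose a constant $d_0\ge1$ with $C_1e^{-\kappa d_0}\le1/2$. The part of the last term with $d_i\ge d_0$ can be absorbed on the left. For $d<d_0$ we have $\omega(d)\le Cn^{-2}$. Hence

$$E_\nu[1_{d_i>D}f^2]\le C\mathcal D_i(f)+Cn^{-2}E_\nu f^2.$$

Sum over $i$, add (6), and absorb the term $Cn^{-1}E_\nu f^2$. ∎

For $k=n$, Lemma 2 implies that whenever $q\le3\psi$,

$$\operatorname{Var}_\nu f\le C\sum_jE_\nu\big(f(g)-f(g^{-j})\big)^2.\tag{9}$$

**Lemma 3.** *Suppose $h_i$ depends only on the links of $i$, and $|h_i|\le A^{d_i}$ for a constant $A\ge1$. Then the covariance matrix of $(h_i)$ under $\nu$ has norm at most $C_A$. Consequently $\sum_i\operatorname{Cov}_\nu(f,h_i)^2\le C_A\operatorname{Var}_\nu f$.*

*Proof.* Isolating $j$ changes $\sum_ix_ih_i$ by an amount whose square is at most

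$$4(d_j+1)\Big(x_j^2A^{2d_j}+\sum_lg_{jl}\,x_l^2A^{2d_l}\Big).$$

By (3), its expectation is at most $C_A(x_j^2+\sum_lK_{jl}x_l^2)$. Now apply (9). For the last claim, take $x_i=\operatorname{Cov}_\nu(f,h_i)$ and use Cauchy–Schwarz. ∎

### A.3 Proof of Theorem 1 and Corollary 1

The spectral gap is the infimum of $\mathcal E_k(f)/\operatorname{Var}_\pi f$, where

$$\mathcal E_k(f)=\frac1n\sum_i\operatorname{Av}_BE_\pi\operatorname{Var}_{a_i,B}f.$$

The test function $g_{12}$ gives the upper bound $2\alpha/n$. Functions of $a$ give the upper bound $\gamma/n$.

*The lower bound.* Enlarging a block increases the expected conditional variance. So Lemma 2 gives

$$E_\pi\operatorname{Var}(f\mid a)\le C(n/\alpha)\,\mathcal E_k(f).\tag{10}$$

It remains to bound the variance of $F(a)=E[f\mid a]$. Let $\zeta$ be the law on networks proportional to $\min\{\pi(a,g),\pi(a^i,g)\}$. The ratio $\pi(a^i,g)/\pi(a,g)$ depends on $g$ only through the links of $i$, and is at least $e^{-2L}$ when $i$ is isolated. By (3), the normalizing constant of $\zeta$ is at least $c\pi(a)$. Hence $\pi(a^i)\ge c\pi(a)$, and $h_i^a=\zeta/\nu_a$ is a bounded function of the links of $i$.

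Since $\zeta$ is the same for $a$ and $a^i$,

$$F(a^i)-F(a)=E_\zeta\big[f(a^i,g)-f(a,g)\big]+\operatorname{Cov}_{\nu_a}(f,h_i^a)-\operatorname{Cov}_{\nu_{a^i}}(f,h_i^{a^i}).$$

Square, multiply by $\pi(a)$, and sum over $a$ and $i$. By Jensen's inequality, the first term contributes at most $C\sum_iE_\pi\operatorname{Var}_{a_i}f\le Cn\mathcal E_k(f)$. By Lemma 3, the other two contribute at most $CE_\pi\operatorname{Var}(f\mid a)$. Therefore

$$\gamma\operatorname{Var}_\pi F\le C(n/\alpha)\,\mathcal E_k(f).$$

The test function $a_1$ shows that $\gamma\le C$. Together with (10), this proves the lower bound.

*Weak peer effects.* Identify $a$ with a subset of $I$ and apply Lemma 1 to its marginal law. For $a_i=0$, let

$$h_i=\prod_{l:\,il\in g}\frac{M(1,a_l)}{M(0,a_l)}.$$

Then $Z(a^i)/Z(a)=E_{\nu_a}h_i\in[c,C]$ by (3), so $c\le b_i\le C$. For distinct $i,j$ with $a_i=a_j=0$, and with expectations under $\nu_a$,

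$$1+N_{ij}=e^{\phi/n}\left(1+\frac{\operatorname{Cov}(h_i,h_j)+(e^{\phi_S+\phi_N}-1)E[g_{ij}h_ih_j]}{Eh_i\,Eh_j}\right).$$

If $c_0\le1$, then $|h_i-1|\le c_0e^{2d_i}$. Lemma 3 and (3) therefore give $\|N\|\le Cc_0$. Choose $c_0$ so that this is at most one. Lemma 1 then gives $\gamma\ge c$.

*The corollary.* The Dirichlet form for random $k$ is the average of the forms $\mathcal E_k$. When $q<3\psi$, a fixed fraction of the values of $k$ satisfy $\alpha\ge1/2$ and the hypothesis of Theorem 1 with a fixed $\eta$. This gives the lower bound. Functions of $a$ again give the upper bound. ∎

### A.4 Proof of Theorem 2

For a set of stationary mass at most $1/2$, the gap is at most twice the stationary flow out of the set divided by its mass.

*Part 1.* Take the set where $g$ is complete. By (2), its mass is at most $1/2$. Put $d=n-1$. Dropping $m\le k-1=\alpha d$ links of a player lowers $U$ by exactly

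$$(q-2\psi)m(d-m)+(q-3\psi)\binom m2.$$

By (1), this is at least $\eta m(d-1)/2$. The probability of leaving in one period is therefore at most $\sum_{m\ge1}n^{2m}e^{-\eta m(n-2)/2}\le e^{-cn}$.

*Part 2.* Let $\mathcal G$ consist of the networks with all degrees at most $D=\lfloor\log n/(2q)\rfloor$. On $\mathcal G$ we have $U\le qnD^2$, whereas the complete network has $U=(q-3\psi)\binom n3$. Thus $\pi(\mathcal G)\le1/2$.

Take $g\in\mathcal G$ with $i$ isolated, and give $i$ an ordered list of $m$ friends. At each choice, at most $mD$ candidates are adjacent to an earlier friend, and each of them closes at most $D$ triangles. The link and triangle weights of that choice sum to at most $1+mDe^{qD}/n\le1+m$. So the networks obtained have total weight, relative to $g$, at most

$$\frac{(1+m)^m}{m!}\,e^{-\psi\binom m2}\le e^{m+1-\psi\binom m2}.$$

The set $\mathcal B_i=\{g:g^{-i}\in\mathcal G,\ d_i\ge D\}$ thus has mass at most $e^{-cD^2}\pi(\mathcal G)$.

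A revision by $i$ raises every other degree by at most one. A revision that leaves $\mathcal G$ must therefore end in $\mathcal B_i$ or start in some $\mathcal B_j$. The flow out of $\mathcal G$ is at most $2ne^{-cD^2}\pi(\mathcal G)$. ∎

### A.5 Proof of Theorem 3, part 1

Here "approximate" and "sample" have the meaning of Definition 1. Taking medians of repeated estimates makes failure probabilities exponentially small.

**Lemma 4.** *For every $a$, one can sample from $\nu_a$ and approximate $Z(a)$.*

*Proof.* Repeatedly redraw all links of a random player. By Lemma 2 this chain has gap at least $c/n$. Its eigenvalues are nonnegative because it is an average of projections. The empty network has mass at least $e^{-L'n}$, so $O(n(n+\log(1/\varepsilon)))$ steps from it suffice.

To carry out a step, propose a set $X$ of links of $i$ independently with odds $K_{ij}$. Accept it with probability $\exp\{U(g^{-i}\cup X)-U(g^{-i})\}\le1$, and otherwise try again. Each trial succeeds with probability at least $e^{-L'}$.

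Finally,

$$1/Z(a)=\prod_i\nu_a(d_i=0\mid d_1=\dots=d_{i-1}=0).$$

Each conditional law has the same form as $\nu_a$, with some $K_e$ set to zero. Each factor is at least $e^{-L'}$, so it can be estimated by sampling. ∎

**Lemma 5.** *Let $\sigma>0$ be a function on $\{0,1\}^n$ whose values can be approximated. Suppose $\sigma(a^i)\le C\sigma(a)$ for all $a$ and $i$, and its dependency matrices satisfy $N\preceq\mathrm{Id}$. Then one can sample proportionally to $\sigma$ and approximate $\sum_a\sigma(a)$.*

*Proof.* For a large constant $C'$, the chain $\mathrm{Id}-\mathcal L/(C'n)$ is lazy. By Lemma 1 its gap is at least $1/(C'n)$. Every state has mass at least $e^{-O(n)}$, so polynomially many steps suffice. Estimating each transition probability to a sufficiently small inverse-polynomial error changes the output law by at most $\varepsilon$.

Conditioning on $a_1=\dots=a_{i-1}=0$ preserves the hypotheses and leaves $a_i=0$ with probability at least $c$. Multiplying estimates of these probabilities gives $\sigma(0)/\sum_a\sigma(a)$. ∎

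With weak peer effects, Section A.3 shows that $\sigma(a)=e^{V(a)}Z(a)$ satisfies Lemma 5. Draw $a$, and then draw $g$ by Lemma 4. This settles that case.

From now on let $\delta=1$. Write $Z_0(a)$ for $Z(a)$ with all $q_{ijl}$ set to zero. Replace $q_{ijl}$ by $tq_{ijl}$ for $t\in[0,1]$. By (2), each triangle has probability $O(n^{-3})$, so the derivative of $\log Z(a)$ in $t$ is bounded. Hence

$$C_2^{-1}\le Z(a)/Z_0(a)\le C_2.\tag{11}$$

**Lemma 6.** *Fix $\xi>0$. In polynomial time one can partition $I$ into a number of classes bounded in terms of $L$ and $\xi$, with the following property. Let $\Pi$ be the orthogonal projection onto vectors that are constant on classes. For every $a$ there is a symmetric matrix $G$ with*

$$|G_{ij}|\le C/n,\qquad\|G-\Pi G\Pi\|\le C\xi,$$

*such that $\nabla_i\nabla_j\log Z_0(a)=G_{ij}+O(n^{-3/2})$ whenever $i\ne j$ and $a_i=a_j=0$. The constants in these three estimates do not depend on $\xi$.*

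*Proof. Step 1: the partition.* Start with one class. Suppose an approximate singular vector computation finds a unit vector $x$ with $\|(\mathrm{Id}-\Pi)\Lambda x\|\ge\xi$. The coordinates of $\Lambda x$ have absolute value at most $L/\sqrt n$. Refine the partition by sorting them into intervals of length $\xi/(2\sqrt n)$.

After the refinement $\|(\mathrm{Id}-\Pi)\Lambda x\|\le\xi/2$. So the squared Frobenius norm $\|\Pi\Lambda\|_F^2$ has risen by at least $3\xi^2/4$. It cannot exceed $L^2$, and after boundedly many rounds we reach

$$\|(\mathrm{Id}-\Pi)\Lambda\|\le2\xi.\tag{12}$$

*Step 2: concentration.* In the rest of this proof, $\nu$ is the law given $a$ with all $q_{ijl}=0$. For $s\in\{0,1\}$, put

$$r_l=e^{-\psi d_l},\qquad M_s=\operatorname{diag}\big(M(s,a_l)\big),\qquad y^s=\Lambda M_sr,\qquad\bar y^s=E_\nu y^s.$$

Let $\tilde y$ be any coordinate of $y^s-\bar y^s$. Isolating $l$ changes it by at most $Cd_l/n$. By (9) and (3), $E\tilde y^2\le C/n$. Applying them again,

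$$\operatorname{Var}(\tilde y^2)\le C\sum_lE\Big[\frac{d_l^2}{n^2}\Big(\tilde y(g^{-l})^2+\frac{d_l^2}{n^2}\Big)\Big]\le Cn^{-2}.$$

Thus $E\tilde y^4\le Cn^{-2}$.

Fix $i\ne j$, and let a prime denote conditioning on both being isolated. Since $\nu'\le C\nu$ by (3), these moment bounds also hold under $\nu'$.

*Step 3: reinserting two players.* If $(a_i,a_j)$ is reset to $(s,t)$, then $Z_0$ becomes $Z'E'W^{st}$. Here $Z'$ and $\nu'$ do not depend on $(s,t)$, and

$$W^{st}=\sum_{X,Y\subseteq I\setminus\{i,j\}}x^Xz^Ye^{-\psi|X\cap Y|}\big(p_{|X|}p_{|Y|}+\Lambda_{ij}M(s,t)\,p_{|X|+1}p_{|Y|+1}\big).$$

The sets $X$ and $Y$ are the other friends of $i$ and $j$. The weights are $p_m=e^{-\psi\binom m2}$, $x_l=\Lambda_{il}M(s,a_l)r_l$ and $z_l=\Lambda_{jl}M(t,a_l)r_l$, with $x^X=\prod_{l\in X}x_l$.

Let $P(y)=\sum_mp_my^m/m!$, with derivative $\dot P$. Because $x_l=O(1/n)$, terms with a repeated index contribute $O(1/n)$ to $P(\sum_lx_l)$. Therefore

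$$A_i^s:=\sum_Xx^Xp_{|X|}=P(y_i^s)+O(1/n),\qquad\sum_Xx^Xp_{|X|+1}=\dot P(y_i^s)+O(1/n).$$

The same estimates hold if one further player is excluded from $X$. Note that $A_i^s$ does not depend on $t$. Define $A_j^t$ likewise.

With $\theta=1-e^{-\psi}$, we have $e^{-\psi m}=1-\theta m+O(\binom m2)$. Also $\sum_lx_lz_l=O(1/n)$. Uniformly in the network, this gives

$$W^{st}=A_i^sA_j^t+\dot P(y_i^s)\dot P(y_j^t)\,Q+O(n^{-2}),\qquad Q=\Lambda_{ij}M(s,t)-\theta\sum_lx_lz_l.$$

Here $Q=O(1/n)$, and by Lemma 3 its standard deviation under $\nu$ is $O(n^{-3/2})$. By Step 2,

$$A_i^s=P(\bar y_i^s)+\dot P(\bar y_i^s)(y_i^s-\bar y_i^s)+O(1/n)\quad\text{in }L^2(\nu').$$

It follows that

$$E'W^{st}=E'A_i^s\,E'A_j^t+\dot P(\bar y_i^s)\dot P(\bar y_j^t)\big[\operatorname{Cov}'(y_i^s,y_j^t)+E_\nu Q\big]+O(n^{-3/2}).\tag{13}$$

We may replace $\operatorname{Cov}'$ by $\operatorname{Cov}_\nu$ in (13). Indeed, under $\nu$ the network $g^{-\{i,j\}}$ has density $W^{a_ia_j}/E'W^{a_ia_j}$ with respect to $\nu'$. This density is $1+O(n^{-1/2})$ in $L^2(\nu')$. Passing from $g$ to $g^{-\{i,j\}}$ changes each $\tilde y$ by $O(1/n)$ in $L^2(\nu)$. Cauchy–Schwarz and the fourth moment bound then give

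$$E'\tilde y=O(1/n),\qquad E'[\tilde y_i^s\tilde y_j^t]=E_\nu[\tilde y_i^s\tilde y_j^t]+O(n^{-3/2}).$$

*Step 4: the matrix.* Put $\rho=\dot P/P$, $R_s=\operatorname{diag}(\rho(\bar y_l^s))$ and $\Sigma=\operatorname{Cov}_\nu(r)-\theta\operatorname{diag}(E_\nu r_l^2)$. Take logarithms in (13) and sum with signs $(-1)^{s+t}$. The terms $\log E'A_i^s$ and $\log E'A_j^t$ cancel. This leaves the claimed expansion, with

$$G=\sum_{s,t}(-1)^{s+t}R_s\big[M(s,t)\Lambda+\Lambda M_s\Sigma M_t\Lambda\big]R_t.$$

Lemma 3 gives $\|\Sigma\|\le C$, and the rows of $\Lambda$ have norm at most $L/\sqrt n$. Hence $|G_{ij}|\le C/n$.

Define $\hat R_t$ like $R_t$, with $\Pi\bar y^t$ in place of $\bar y^t$. It commutes with $\Pi$. The function $\rho$ is bounded and Lipschitz on $[0,L']$, and (12) gives $\|(\mathrm{Id}-\Pi)\bar y^t\|\le C\xi\sqrt n$. Thus

$$\|\Lambda R_t(\mathrm{Id}-\Pi)\|\le\|\Lambda(R_t-\hat R_t)\|_F+\|\Lambda(\mathrm{Id}-\Pi)\hat R_t\|\le C\xi.$$

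Every term of $G$ ends in $\Lambda R_t$, so $\|G(\mathrm{Id}-\Pi)\|\le C\xi$. Since $G$ is symmetric, $\|G-\Pi G\Pi\|\le C\xi$. ∎

*Completion of the proof.* Let the classes be $I_1,\dots,I_J$. Write $x(\beta)=\sum_{i\in I_\beta}x_i$ and $n_\beta=|I_\beta|+n/J$, so that $\sum_\beta n_\beta=2n$. Put $G_1=G+(\phi/n)\mathbf 1\mathbf 1^\top$, and choose a constant $\Gamma$ with $|(G_1)_{ij}|\le\Gamma/n$ for all $a$.

For each integer vector $\mathbf m$ with $0\le m_\beta\le|I_\beta|$, define

$$\sigma_{\mathbf m}(a)=e^{V(a)}Z_0(a)\exp\Big\{-\Gamma\sum_\beta\frac{(a(\beta)-m_\beta)^2}{n_\beta}\Big\}.$$

Up to $O(n^{-3/2})$, the mixed second differences of $\log\sigma_{\mathbf m}$ are the entries of

$$G_2=G_1-2\Gamma\sum_\beta\mathbf 1_{I_\beta}\mathbf 1_{I_\beta}^\top/n_\beta.$$

By Cauchy–Schwarz,

$$x^\top\Pi G_1\Pi x\le\frac\Gamma n\Big(\sum_\beta|x(\beta)|\Big)^2\le2\Gamma\sum_\beta\frac{x(\beta)^2}{n_\beta}.$$

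Since $\Pi\mathbf 1=\mathbf 1$, Lemma 6 gives $G_2\preceq C\xi\,\mathrm{Id}$. Fix $\xi$ so that $C\xi\le1/2$. Then $J$ is bounded by a constant and the entries of $G_2$ are $O(1/n)$.

Exponentiating entrywise shows that the dependency matrix of $\sigma_{\mathbf m}$ differs from a principal submatrix of $G_2$ by $O(n^{-1/2})$ in norm. Hence $N\preceq\mathrm{Id}$. Also $\sigma_{\mathbf m}(a^i)\le C\sigma_{\mathbf m}(a)$, by (3) and because one flip changes the penalty by at most $2\Gamma$. Lemmas 4 and 5 therefore apply to every $\sigma_{\mathbf m}$.

There are at most $(n+1)^J$ vectors $\mathbf m$. Run the following trial:

1. Draw $\mathbf m$ proportionally to $\sum_a\sigma_{\mathbf m}(a)$.
2. Draw $a$ proportionally to $\sigma_{\mathbf m}$.
3. If $a(\beta)=m_\beta$ for every $\beta$, accept with probability $Z(a)/(C_2Z_0(a))$. Otherwise reject.

An accepted $a$ has law proportional to $e^{V(a)}Z(a)$, which is its marginal under $\pi$. Complete it with $g\sim\nu_a$. By (11), the acceptance probability is

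$$\frac{Z}{C_2\sum_{\mathbf m,a}\sigma_{\mathbf m}(a)}\ge C_2^{-2}(n+1)^{-J}.$$

Polynomially many trials therefore produce a sample and an estimate of this probability, and hence of $Z$. Running each subroutine to a sufficiently small inverse-polynomial error keeps the total error below $\varepsilon$. ∎

### A.6 Proof of Theorem 3, part 2

It is NP-hard to decide whether a graph $H$ on $h$ vertices contains a clique of size $\ell\le h$. By adding vertices adjacent to all others, we may assume that $\ell$ is at least any given constant. In particular, assume

$$p=\frac{3\psi}{q}\cdot\frac{\ell-2}{\ell-3}\le1.$$

Replace each vertex by $T=h^6$ players, so that $n=h^7$. Join two players when their vertices are adjacent in $H$, and call this graph the blow-up. Keep each of its edges independently with probability $p$ to obtain $g^*$. Set $q_{ijl}=q$ on the triangles of $g^*$ and zero elsewhere, with the other payoffs as in the statement.

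The number of states is $e^{O(n^2)}$, and the link terms are $O(n^2\log n)$. So $\log Z=\max U+O(n^2\log n)$. Likewise, a draw from $\pi$ has $U\ge\max U-O(n^2\log n)$ with probability at least $0.99$.

*Suppose $H$ has no $\ell$-clique.* By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$: every set of players spanning $e$ edges of the blow-up spans at most $pe+n^{3/2}$ edges of $g^*$.

For any network $g$, the neighbors of $i$ in $g\cap g^*$ contain no $(\ell-1)$-clique of the blow-up. By Turán's theorem, they span at most $\frac{\ell-3}{\ell-2}\,d_i^2/2$ of its edges. Counting each triangle at its three vertices gives

$$U(g)\le\sum_i\Big[\frac{\psi d_i^2}{2}+\frac q3n^{3/2}-\psi\binom{d_i}2\Big]\le Cn^{5/2}.$$

*Suppose $H$ has an $\ell$-clique.* Let $g$ be the restriction of $g^*$ to the corresponding $\ell T$ players. Then

$$EU(g)=qp^3\binom\ell3T^3-\psi p^2\ell T\binom{(\ell-1)T}{2}\ge\frac{\psi p^2\ell(\ell-1)}{2(\ell-3)}\,T^3\ge cn^{18/7}.$$

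One random edge changes $U(g)$ by $O(n)$, so its variance is $O(n^4)$ by the Efron–Stein inequality. Hence $\max U\ge cn^{18/7}/2$ with probability $1-o(1)$.

Since $18/7>5/2$, either algorithm in the statement would distinguish the two cases with probability above $2/3$. This gives NP ⊆ BPP, and therefore NP = RP. ∎
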